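\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathtt{RR}}
\newcommand{\Search}{\mathtt{Search}}
\newcommand{\MeanCI}{\mathtt{MeanCI}}
\DeclareMathOperator{\sgn}{sgn}

\title{Locally Private Mean Estimation:\\ A Short Proof of Tight Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaboardi, Rogers and Sheffet showed that the best $(1-\beta)$-confidence interval for a Gaussian mean under $\epsilon$-local differential privacy has length $\sigma\sqrt{\log(1/\beta)}/(\epsilon\sqrt n)$, up to logarithmic factors. We give a short, self-contained proof of both directions. One algorithm, analyzed in two lemmas, replaces their three algorithms for known, unknown and very large variance. It is given no information about $\sigma$, works under each of their sample-size conditions, and removes the extra logarithmic factors. Their two lower bounds, on the length of the interval and on the sample size, become two cases of one inequality, proved by Cauchy--Schwarz.
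\end{abstract}

\section{Introduction}

In the local model of differential privacy \citep{Warner65,KLNRS08}, an analyst sees only messages that the users have randomized themselves. A basic task in this model is to produce a confidence interval for a mean. Each of $n$ users holds an independent draw from $\calN(\mu,\sigma^2)$. The analyst knows that $\mu\in[-R,R]$ and wants a short interval that contains $\mu$ with probability at least $1-\beta$. The difficulty is that $R$ may be far larger than $\sigma$, and $\sigma$ may be unknown.

The main result of \citet{GRS18} has two parts. First, once $n$ exceeds a threshold roughly logarithmic in $R$, an $(\epsilon,\delta)$-locally private algorithm finds an interval of length
\begin{equation}\label{eq:GRS}
O\left(\frac{\sigma\sqrt{\log(n/\beta)\log(1/\beta)\log(1/\delta)}}{\epsilon\sqrt n}\right).
\end{equation}
This is shown separately for known $\sigma$, for unknown $\sigma\in[\sigma_{\min},2R]$, and, with a sharper bound, for unknown $\sigma>R$. Second, an $\epsilon$-locally private algorithm that queries each user once and has expected length at most $\tau$ needs
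\begin{equation}\label{eq:GRSLB}
\tau=\Omega\left(\frac{\sigma\sqrt{\log(1/\beta)}}{\epsilon\sqrt n}\right)
\qquad\text{and}\qquad
n=\Omega\left(\frac1{\epsilon^2}\log\frac{R}{\beta\tau}\right).
\end{equation}

\paragraph{Our Contribution.}
We prove both parts using only textbook inequalities. Theorem~\ref{thm:upper} gives one purely private algorithm for all variances. Corollary~\ref{cor:cases} recovers the three upper bounds of \citet{GRS18} under their exact sample-size conditions, without the factor $\sqrt{\log(n/\beta)\log(1/\delta)}$ in~\eqref{eq:GRS}. Theorem~\ref{thm:lower} proves~\eqref{eq:GRSLB} with explicit constants.

Our algorithm belongs to the same one-shot model as theirs, but uses more rounds, since its search queries users one at a time. For known variance we also show how to keep their two rounds. We do not revisit their side results on quantiles of general distributions and on $Z$-tests.

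\subsection{Our Techniques: Overview}

\paragraph{Reduction to a Bracket.}
Call $(a,b)$ a \emph{bracket} if
\[
\mu-2\sigma\le a\le\mu\le b\le\mu+2\sigma .
\]
The mean is the zero of the affine function $z(t)=(t-\mu)/\sigma$. At the ends of a bracket, $z$ can be estimated by asking users on which side their data lie. An affine function known to within $\eta$ at both ends of a segment is known to within $\eta$ on all of it, so we output the points where it could be zero. This needs neither an estimate of $\sigma$ nor a lower bound on $b-a$, which is why the three variance regimes merge. No data are clipped and no additive noise is used.

\paragraph{Finding a Bracket.}
We find $b$ by probabilistic bisection, and $a$ symmetrically. The search keeps a probability density and always queries its median. We follow the mass of a small interval $J$ on which the answers are almost unbiased. A query outside $[\mu,\mu+2\sigma]$ tends to increase this mass, and no query tends to decrease it by much. Since the mass cannot exceed $1$, most queries lie in $[\mu,\mu+2\sigma]$, and so does their median. One application of Markov's inequality makes this precise.

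\paragraph{Lower Bounds.}
Suppose the mean is $0$. A short interval must often miss some point $t\in[-r,r]$, yet it rarely misses $t$ when the mean is $t$. We compare these two cases through the second moment of their likelihood ratio. Taking $r=\tau$ and $r=R$ gives the two bounds in~\eqref{eq:GRSLB}. This replaces the coupling, group-privacy and packing arguments of the original proof.

\subsection{Related Work}

\citet{KV18} studied the problem in the centralized model. Concurrently with \citet{GRS18}, \citet{JKMW19} gave local protocols with at most two rounds. They locate $\mu$ digit by digit, and estimate the scale by a separate procedure when it is unknown. For known $\sigma$ they reach the optimal error by inverting the Gaussian CDF at one threshold. For unknown $\sigma$ they clip the data and lose a factor $\sqrt{\log n}$. \citet{KS24} study the optimal asymptotic constant.

Inverting the CDF at two thresholds is the method of \citet{GRS18} for very large variance. It also appears, with an asymptotic analysis and without privacy, in \citet{KuV25}. Both works solve for $\mu$ and must then control a ratio of estimates. Our Lemma~\ref{lem:interpolate} avoids the ratio.

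Probabilistic bisection is due to \citet{Horstein63}. Its analysis through the reciprocal of the target's mass goes back to \citet{BZ74}; see also \citet{Nowak11}. \citet{KK07} treat answers whose bias fades near the target, using conservative updates and the median query. Closest to our Lemma~\ref{lem:search} is the potential argument of \citet{GP24}, who show that some fraction of the queries are good and then screen the candidates. In our continuous setting, following the interval $J$ makes a majority of the queries good, so no screening is needed. Noisy binary search has been applied to locally private quantiles by \citet{ABGIP25}, and to the first stage of one-bit mean estimation by \citet{LS26}.

For the lower bound, Lemma~\ref{lem:contraction} is a form of the contraction inequality of \citet{DJW13}, in the $\chi^2$ version of \citet{DR18}; we include its proof. Writing expected length as an integral of coverage probabilities is the identity of \citet{Pratt61}.

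\section{Preliminaries}

A randomizer $\calM$ is \emph{$\epsilon$-differentially private} if $\Pr[\calM(x)\in S]\le e^\epsilon\,\Pr[\calM(x')\in S]$ for all inputs $x,x'$ and all measurable sets $S$ \citep{DMNS06}.

\begin{definition}
An algorithm is \emph{one-shot $\epsilon$-LDP} if it accesses each datum $X_i$ at most once, through a message $\calM_i(X_i)$, where $\calM_i$ is $\epsilon$-differentially private. The choice of $\calM_i$ may depend on earlier messages and on the algorithm's coins.
\end{definition}

Such an algorithm is also $(\epsilon,\delta)$-LDP for every $\delta\ge 0$. Logarithms are natural unless a base is shown.

\paragraph{Useful Bounds.}
Let $\Phi$ be the standard normal CDF and let $g=2\Phi-1$. For $X\sim\calN(\mu,\sigma^2)$ we have $\E[\sgn(t-X)]=g(z(t))$, where $z(t)=(t-\mu)/\sigma$. The function $g$ is odd and increasing, with $g'(z)=\sqrt{2/\pi}\,e^{-z^2/2}$, and
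\begin{equation}\label{eq:g}
g(2)\ge0.95,\qquad g'\le0.8\ \text{ on }\mathbb R,\qquad g'\ge0.1\ \text{ on }[-2,2].
\end{equation}
By Hoeffding's inequality, an average of $k$ independent random signs differs from its mean by more than $\alpha$ with probability at most $2e^{-k\alpha^2/2}$.

\subsection{Randomized Response}

Put
\[
\kappa=\kappa_\epsilon=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad\text{so that}\qquad 1\le\kappa\le1+\frac2\epsilon .
\]
For $v\in[-1,1]$, let $\RR(v)\in\{-1,1\}$ be a random sign with mean $v/\kappa$. Whatever $v$ is, each outcome has probability between $\frac1{1+e^\epsilon}$ and $\frac{e^\epsilon}{1+e^\epsilon}$. Hence $\RR$ is $\epsilon$-differentially private.

\section{Confidence Intervals for the Mean with Arbitrary Variance}

Algorithm~\ref{alg:search} looks for the right end of a bracket. On $[-R,R]$ its offset $c$ equals $1/2$, so it aims at the upper quartile. Beyond $R$ the offset falls to $0$, which keeps the target in the search range however large $\sigma$ is. Algorithm~\ref{alg:main} runs the search twice and then interpolates.

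\begin{algorithm}[ht]
\caption{Right End of a Bracket: $\Search$}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE Data $X_1,\dots,X_m$; $\epsilon$, $R$.
\STATE Set $\lambda=1/(16\kappa)$ and $c(q)=\min\{\frac12,\,1-\frac q{2R}\}$. Let $w_0$ be the uniform density on $[-R,2R]$.
\FOR{$i=1,\dots,m$}
\STATE Let $q_i$ be the median of $w_{i-1}$.
\STATE User $i$ sends $Y_i=\RR\big(\frac23(\sgn(q_i-X_i)-c(q_i))\big)$.
\STATE Set $w_i(t)=w_{i-1}(t)\,\big(1+\lambda Y_i\sgn(q_i-t)\big)$.
\ENDFOR
\ENSURE A median of $q_1,\dots,q_m$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Confidence Interval: $\MeanCI$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data $X_1,\dots,X_n$; $\epsilon$, $\beta$, $R$.
\STATE Set $k=\lfloor n/6\rfloor$, $m=2k$ and $\eta=10\kappa\sqrt{2\log(8/\beta)/k}$.
\STATE Run $\Search$ on $m$ users to get $b$, and on the negated data of $m$ new users to get $-a$.
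\FOR{$u=a,b$}
\STATE Ask $k$ new users for $\RR(\sgn(u-X_i))$, and let $G_u$ be $\kappa$ times their average.
\STATE Let $\hat z_u\in[-2,2]$ minimize $|g(\hat z_u)-G_u|$.
\ENDFOR
\ENSURE The interval $I=\big\{(1-\theta)a+\theta b\;:\;0\le\theta\le1,\ |(1-\theta)\hat z_a+\theta\hat z_b|\le\eta\big\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
$\MeanCI$ is one-shot $\epsilon$-LDP.
\end{theorem}
\begin{proof}
Each user sends at most one message, obtained by applying $\RR$ to a number in $[-1,1]$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\epsilon,\sigma,R>0$ and $\beta\in(0,1)$, and let the data be i.i.d.\ $\calN(\mu,\sigma^2)$ with $|\mu|\le R$. If
\begin{equation}\label{eq:n}
n\ge1600\,\kappa^2\log\frac{12(1+R/\sigma)}{\beta},
\end{equation}
then with probability at least $1-\beta$ the output of $\MeanCI$ satisfies
\begin{equation}\label{eq:length}
\mu\in I\qquad\text{and}\qquad |I|\le160\,\sigma\kappa\sqrt{\frac{\log(8/\beta)}{n}}.
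\end{equation}
\end{theorem}

The proof uses one lemma for each stage. In both, the data are distributed as in the theorem.

\begin{lemma}\label{lem:search}
The output of $\Search$ lies outside $[\mu,\mu+2\sigma]$ with probability at most $32(1+R/\sigma)\,e^{-m/(260\kappa^2)}$.
\end{lemma}
\begin{proof}
Given the past, $Y_i$ has mean $\psi(q_i)/\kappa$, where $\psi(q)=\frac23\big(g(z(q))-c(q)\big)$. By~\eqref{eq:g}, $\psi$ is increasing and Lipschitz with constant $\frac8{15}(\frac1\sigma+\frac1R)$, and
\[
\psi(q)\le-0.3\ \text{ for }q\le\mu,\qquad \psi(q)\ge0.3\ \text{ for }q\ge\mu+2\sigma,\qquad\psi(2R)\ge0 .
\]
Let $J\subseteq[-R,2R]$ be the interval on which $-0.05\le\psi\le0$, and let $W_i=\int_Jw_i$. The Lipschitz bound gives $1/W_0=3R/|J|\le32(1+R/\sigma)$. Each update preserves the total mass, because $q_i$ is the median. Hence $W_m\le1$.

We have $W_i=W_{i-1}(1+\lambda s_iY_i)$, where $s_i\in[-1,1]$ is the $w_{i-1}$-weighted average of $\sgn(q_i-t)$ over $t\in J$. Both $s_i$ and $\gamma_i=s_i\psi(q_i)$ are determined by $Y_1,\dots,Y_{i-1}$. Since $Y_i^2=1$,
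\[
\E\left[\frac{W_{i-1}}{W_i}\,\middle|\,\text{past}\right]
=\E\left[\frac{1-\lambda s_iY_i}{1-\lambda^2s_i^2}\,\middle|\,\text{past}\right]
\le\frac{e^{-\lambda\gamma_i/\kappa}}{1-\lambda^2}.
\]
Thus $W_i^{-1}(1-\lambda^2)^i\exp\big(\frac\lambda\kappa\sum_{j\le i}\gamma_j\big)$ is a supermartingale, and $W_m\le1$ gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac\lambda\kappa\sum_{i=1}^m\gamma_i\Big)\le\frac{(1-\lambda^2)^{-m}}{W_0}.
\end{equation}

If $q_i\notin J$, then $s_i=\sgn\psi(q_i)$ and $\gamma_i=|\psi(q_i)|$. If $q_i\in J$, then $\gamma_i\ge-0.05$. When the output is outside $[\mu,\mu+2\sigma]$, so are at least half of the $q_i$, and therefore $\sum_i\gamma_i\ge\frac m2(0.3-0.05)=\frac m8$. By~\eqref{eq:mgf} and Markov's inequality, this has probability at most
\[
\frac1{W_0}\left(\frac{e^{-2\lambda^2}}{1-\lambda^2}\right)^m\le\frac{e^{-m/(260\kappa^2)}}{W_0}.
\]
The last step uses $\lambda^2=1/(256\kappa^2)$ and $-\log(1-\lambda^2)\le\frac{\lambda^2}{1-\lambda^2}\le\frac{256}{255}\lambda^2$.
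\end{proof}

\begin{lemma}\label{lem:interpolate}
Condition on $(a,b)$, and suppose it is a bracket. With probability at least $1-\beta/2$ we have $\mu\in I$ and $|I|\le4\eta\sigma$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-\beta/2$ we have $|G_u-g(z(u))|\le\eta/10$ for both $u=a,b$. The number $g(\hat z_u)$ is the projection of $G_u$ onto $g([-2,2])$, an interval containing $g(z(u))$, so it obeys the same bound. By~\eqref{eq:g}, $|\hat z_u-z(u)|\le\eta$. Since $z$ is affine, every $t=(1-\theta)a+\theta b$ with $0\le\theta\le1$ satisfies
\[
\big|(1-\theta)\hat z_a+\theta\hat z_b-z(t)\big|\le\eta .
\]
Taking $t=\mu$ shows that $\mu\in I$. For $t\in I$ we get $|z(t)|\le2\eta$, that is, $|t-\mu|\le2\eta\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L$ be the logarithm in~\eqref{eq:n}. Then $m\ge n/3-2\ge520\kappa^2L$, so by Lemma~\ref{lem:search} each search fails with probability at most $32(1+R/\sigma)e^{-2L}\le\beta/4$. If neither fails, $(a,b)$ is a bracket. Now apply Lemma~\ref{lem:interpolate}, noting that $k\ge n/8$ gives $\eta\le40\kappa\sqrt{\log(8/\beta)/n}$.
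\end{proof}

\subsection{Known, Bounded and Very Large Variance}

The three hypotheses below are those of the utility theorems in Sections 3, 4.2 and 5.2 of \citet{GRS18}.

\begin{corollary}\label{cor:cases}
A one-shot $\epsilon$-LDP algorithm achieves~\eqref{eq:length} with probability at least $1-\beta$ in each of the following settings.
\begin{enumerate}
\item $\sigma$ is known and $n\ge1600\,\kappa_{\epsilon/2}^2\log(8d/\beta)$, where $d=2\lceil R/\sigma\rceil+1$. Here the length bound holds on every run.
\item $\sigma_{\min}\le\sigma\le2R$ and $n\ge1500\,T\kappa^2\log(16T/\beta)$, where $T=\log_2(16R/\sigma_{\min})$.
\item $\sigma>R$ and $n\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case 1, \eqref{eq:n} holds because $\kappa_{\epsilon/2}\ge\kappa$ and $8d\ge12(1+R/\sigma)$. As $\sigma$ is known, we may replace $I$ by a point whenever it is too long.

In case 2, $T\ge3$ and $12(1+R/\sigma)\le12+\frac34\cdot2^T\le3^T$. So the logarithm in~\eqref{eq:n} is at most $\frac T3\log(27/\beta)$, and~\eqref{eq:n} holds.

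In case 3, \eqref{eq:n} holds if $n\ge3200\kappa^2\log(8/\beta)$. For smaller $n$ the length bound in~\eqref{eq:length} exceeds $2\sigma>2R$, so we output $[-R,R]$.
\end{proof}

For bounded $\epsilon$, the regime to which~\eqref{eq:GRS} refers, $\kappa=O(1/\epsilon)$ and so~\eqref{eq:length} implies~\eqref{eq:GRS}. In case 3, the original bound is~\eqref{eq:length} with $20{,}000$ in place of $160$.

\paragraph{Remark on Rounds.}
This remark is not needed for the results above. In case 1, two rounds suffice if the histogram step of \citet{GRS18} supplies the bracket. Take the $d$ bins of width $\sigma$ centered at $j\sigma$, for integers $|j|\le\lceil R/\sigma\rceil$. Each of $2m$ users reports her membership in every bin by randomized response with parameter $\epsilon/2$. This is $\epsilon$-private, as changing a datum changes at most two memberships. The bin containing $\mu$ has mass at least $\Phi(1)-\Phi(0)>0.34$. A bin centered more than $\sigma$ from $\mu$ has mass at most $\Phi(1.5)-\Phi(0.5)<0.25$. By Hoeffding's inequality, all debiased frequencies are accurate to $0.045$ except with probability $2d\exp(-0.0081\,m/\kappa_{\epsilon/2}^2)\le\beta/4$. In that event of accuracy, the center $u$ of the most frequent bin gives a bracket $(u-\sigma,u+\sigma)$, and Lemma~\ref{lem:interpolate} applies.

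\section{Lower Bounds}

Fix $\sigma>0$ and a one-shot $\epsilon$-LDP algorithm. Its \emph{transcript} consists of its coins and the messages it receives. Write $\Pr_t$ and $\E_t$ for probability and expectation when the data are i.i.d.\ $\calN(t,\sigma^2)$. We first bound how well a transcript can distinguish two means.

\begin{lemma}\label{lem:contraction}
Let $|t-u|\le r$ and $D=3n\epsilon^2\min\{1,r^2/\sigma^2\}$. Every event $A$ determined by the transcript satisfies
\[
\big(\Pr_t[A]-\Pr_u[A]\big)^2\le(e^D-1)\,\Pr_u[A].
\]
\end{lemma}
\begin{proof}
Fix the algorithm's coins and the first $i-1$ messages. For a set $S$ of messages, let $f(x)=\Pr[\calM_i(x)\in S]$. Privacy says that $\sup f\le e^\epsilon\inf f$. The two Gaussians have total variation distance $\Delta\le\min\{1,r/\sigma\}$, so
\[
|\E_tf-\E_uf|\le\Delta(\sup f-\inf f)\le\Delta(e^\epsilon-1)\,\E_uf .
\]
As $S$ is arbitrary, the likelihood ratio $\rho$ of the $i$th message, under $t$ relative to $u$, exists and satisfies $|\rho-1|\le\Delta(e^\epsilon-1)$. If $\epsilon\le1$, this gives $\E_u\rho^2=1+\E_u(\rho-1)^2\le1+3\epsilon^2\Delta^2\le e^{D/n}$. If $\epsilon>1$, then $\E_u\rho^2\le\min\{e^\epsilon,e^{r^2/\sigma^2}\}\le e^{D/n}$. Here the first term comes from $\rho\le e^\epsilon$. The second comes from Jensen's inequality, since $\rho$ is a conditional expectation of the Gaussian likelihood ratio, whose second moment is $e^{(t-u)^2/\sigma^2}$.

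The likelihood ratio $\Lambda$ of the transcript is the product of these conditional ratios. Integrating out the messages from last to first gives $\E_u\Lambda^2\le e^D$, so $\E_u(\Lambda-1)^2\le e^D-1$. Now apply Cauchy--Schwarz to $\Pr_t[A]-\Pr_u[A]=\E_u[(\Lambda-1)\mathbf 1_A]$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$, $0<\beta\le1/3$ and $0<\tau\le R$. Suppose a one-shot $\epsilon$-LDP algorithm outputs an interval $I$ with $\Pr_\mu[\mu\in I]\ge1-\beta$ and $\E_\mu|I|\le\tau$ for all $\mu\in[-R,R]$. Then for every $r\in[\tau,R]$,
\begin{equation}\label{eq:master}
n\epsilon^2\min\Big\{1,\frac{r^2}{\sigma^2}\Big\}\ge\frac1{216}\log\frac{2r}{\beta\tau}.
\end{equation}
In particular, the choices $r=\tau$ and $r=R$ give
\[
\tau\ge\frac{\sigma\sqrt{\log(2/\beta)}}{15\,\epsilon\sqrt n}
\qquad\text{and}\qquad
n\ge\frac1{216\,\epsilon^2}\log\frac{2R}{\beta\tau}.
\]
\end{theorem}
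\begin{proof}
By Fubini's theorem, $\int_{-r}^r\Pr_0[t\in I]\,dt\le\E_0|I|\le\tau$. So some $t\in[-r,r]$ has $\Pr_0[t\in I]\le\frac{\tau}{2r}\le\frac12$, whereas $\Pr_t[t\in I]\ge\frac23$. Apply Lemma~\ref{lem:contraction} to the event $\{t\in I\}$ with $u=0$, and then to its complement with the two means exchanged:
\[
\frac1{36}\le(e^D-1)\,\frac\tau{2r}\qquad\text{and}\qquad\frac1{36}\le(e^D-1)\,\beta .
\]
Put $x=\sqrt{2r/(\beta\tau)}$. The geometric mean of these two inequalities gives $e^D\ge1+x/36$. By Bernoulli's inequality $e^{36D}\ge x$, which is~\eqref{eq:master}.
\end{proof}

Some condition like $\tau\le R$ is necessary, because $[-R,R]$ is a valid interval that uses no data. \citet{GRS18} leave it out of their statement, but their proof assumes $R>2\tau$.

Together, the two theorems leave no logarithmic gap. For known $\sigma$, $\epsilon\le1$, $\beta\le1/3$ and $\tau\le\min\{\sigma,R\}$, the number of users needed for a $(1-\beta)$-confidence interval of length $\tau$ is
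\[
\Theta\left(\frac1{\epsilon^2}\Big(\frac{\sigma^2}{\tau^2}\log\frac1\beta+\log\Big(1+\frac R\sigma\Big)\Big)\right).
\]
Algorithm $\MeanCI$ reaches this length with probability $1-\beta$, using the same order of users, without being told $\sigma$.

\end{document}
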